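\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Tight rates of reflection methods for\\ best approximation and submodular optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of simple submodular functions can be minimized by finding the closest points of two polyhedra, and Douglas-Rachford reflections do so without any tuning. Existing guarantees for this iteration either give a squared error of order $1/k$ after $k$ steps, or involve constants that deteriorate without bound as the facets of the polyhedra are translated.
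We determine its worst-case error for every $k$, up to a universal constant, whether or not the polyhedra intersect. If the Friedrichs angles between their faces are at least $\theta$ and the starting point is at distance $D$ from a solution, the worst-case squared error is of order
$D^2\big(k^{-2}+\tan^2\theta/(\cos^{-2k}\theta-1)\big)$.
In particular, after an initial phase whose length depends only on $\theta$, the last iterate attains the accelerated rate $D^2/k^2$, with the sharp constant one. No momentum, averaging or nondegeneracy is needed.
The proof builds a potential function from a bound on the curl of the inverse of a monotone operator, and it extends to all piecewise affine firmly nonexpansive maps. For submodular minimization, we obtain bounds on the smooth and discrete duality gaps, and we show that graph cuts already attain the worst case.
\end{abstract}

\section{Introduction}

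Many problems in machine learning and computer vision ask for a minimizer of a set function $F=\sum_{j=1}^rF_j$ on a ground set $V$ of size $n$, where each $F_j$ is submodular and has a base polytope $B(F_j)$ onto which it is cheap to project. Jegelka, Bach and Sra~\cite{jbs} reduced this task to a \emph{best approximation problem}
\begin{equation}\label{eq:bap}
\min\ \|b-a\|^2\qquad\text{s.t. }\ a\in\Ac,\quad b\in\Bc,
\end{equation}
between two polyhedra that are usually disjoint. They solved it by the Douglas-Rachford (DR) iteration
\begin{equation}\label{eq:dr}
b_k=\Pi_\Bc z_k,\qquad a_k=\Pi_\Ac(2b_k-z_k),\qquad z_{k+1}=z_k-(b_k-a_k),
\end{equation}
where $\Pi$ denotes orthogonal projection. Their guarantee~\cite[Thm.~3]{jbs}, which specializes a theorem of Bauschke, Combettes and Luke~\cite{bcl}, is qualitative: the pairs $(a_k,b_k)$ and $(\Pi_\Ac b_k,b_k)$ are bounded, and their cluster points solve~\eqref{eq:bap}. Bauschke and Moursi~\cite{bm17} later proved that the whole sequence $b_k$ converges. We ask how fast the error
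\begin{equation}\label{eq:err}
e_k=\|b_k-a_k\|^2-\dist(\Ac,\Bc)^2
\end{equation}
decreases, in terms of the distance $D$ from $z_0$ to the solutions.

Known rates for splitting methods are of two kinds, \emph{generic} and \emph{instance-dependent}. Generic rates use only that the iteration is firmly nonexpansive. They bound the squared residual by $O(D^2/k)$, which cannot be improved in that generality~\cite{bl,dy,gy20}; see~\cite{adll,pr} for inconsistent problems. The faster rate $O(D^2/k^2)$ is known for averages of the residuals~\cite{adll,pr}, for modified iterations with anchoring or momentum~\cite{kim,pr}, and for the proximal point method on a convex function~\cite{bl,gy23}. The DR map is in general not a proximal map, since it rotates.

Instance-dependent rates use polyhedrality. On affine subspaces, DR converges linearly, and the rate is the cosine of the Friedrichs angle~\cite{bbnpw,bm16}. On polyhedral problems, DR and its relatives converge linearly once the active faces have been identified~\cite{boley,lfp,adll,ly}, or under an error bound~\cite{pvz,tpvz}. However, the identification time, and the constant or radius of the error bound, depend on the positions of the facets. Nearly degenerate instances make them arbitrarily bad (see, e.g.,~\cite{ly}). For base polytopes these positions are the values of the $F_j$, so no bound in terms of $n$ and $r$ results.

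For other projection methods the situation is better understood. Nishihara, Jegelka and Jordan~\cite{njj} showed that alternating projections converge at a linear rate that depends only on the smallest Friedrichs angle $\theta$ between faces of $\Ac$ and $\Bc$. Sharper constants and faster coordinate descent methods followed~\cite{en,env,lm}. The corresponding analysis of DR between polyhedra was raised as a question in~\cite[Sec.~6]{njj}.

We answer this question. Our starting point is that the angle $\theta$ limits how far the DR map can be from a proximal map. The limitation becomes visible when the iterate is regarded as a function of the step: this vector field is monotone, and its curl is at most $2\cot\theta$. Integrating it along rays gives a substitute for the objective function of the proximal point method.

Our contributions are as follows.

(1) In Sections~\ref{sec:pot} and~\ref{sec:rates}, we prove that $e_k\le C\rho_\theta(k)D^2$ for any two polyhedra, where $C$ is universal and
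\begin{equation}\label{eq:rho}
\rho_\theta(k)=\frac1{k^2}+\frac{\tan^2\theta}{\cos^{-2k}\theta-1}.
\end{equation}
We also prove that $e_k\le D^2/(k-k_0)^2$ for $k>k_0$, where $k_0=O(\theta^{-2}\log\frac1\theta)$, and we give a uniform rate for the convergence of $b_k$ to its limit. These bounds involve neither the dimension nor the positions of the facets. For submodular functions, $k_0=O(n^2r\log(nr))$.

(2) In Section~\ref{sec:lower}, we show that $\rho_\theta(k)$ is the true order of the worst case for all $k$ and $\theta$, and that the constant in $D^2/k^2$ is sharp. Both statements remain true for sums of cut functions, for all $n,r\ge2$. Hence DR has no uniform linear rate, in contrast to the methods of~\cite{njj,en,env}. A periodic restart restores one.

\section{Review of relevant results on projections and reflections}\label{sec:review}

Throughout, $\Ac$ and $\Bc$ are nonempty convex polyhedra in $\R^N$. For background, see~\cite{bc,bach}.

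\paragraph{Reflections and the gap vector.}
Let $R_\Ac=2\Pi_\Ac-I$ and $R_\Bc=2\Pi_\Bc-I$. Iteration~\eqref{eq:dr} reads $z_{k+1}=Tz_k$ with $T=\half(I+R_\Ac R_\Bc)$. This map is \emph{firmly nonexpansive}: with $Q=I-T$,
\begin{equation}\label{eq:fne}
\ip{Tz-Tz'}{Qz-Qz'}\ge0\qquad\text{for all }z,z'.
\end{equation}
The polyhedron $\Bc-\Ac$ has a unique element $v$ of minimum norm, and it contains the range of $Q$. Therefore
\begin{equation}\label{eq:gap}
\ip{v}{Qz-v}\ge0\qquad\text{for all }z.
\end{equation}
The solutions of~\eqref{eq:bap} are the pairs $(b-v,b)$ with $b\in E:=\Bc\cap(\Ac+v)$. Every $z^*\in E$ satisfies $Qz^*=v$. The error~\eqref{eq:err} controls both pairs considered in~\cite{jbs}, because
\begin{equation}\label{eq:both}
\|b_k-a_k-v\|^2\le e_k,\qquad \|b_k-\Pi_\Ac b_k-v\|^2\le\dist(b_k,\Ac)^2-\|v\|^2\le e_k.
\end{equation}

\paragraph{Angles between faces.}
Let $U,W$ be linear subspaces. By Jordan's theorem on principal angles, $\R^N$ is an orthogonal sum of lines and planes that are invariant under $\Pi_U$ and $\Pi_W$, such that on each plane these two maps project onto lines forming an angle $\phi\in(0,\pi/2)$. The \emph{Friedrichs angle} between $U$ and $W$ is the smallest such $\phi$, or $\pi/2$ if there is no plane.

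We call $\theta\in(0,\pi/4]$ \emph{admissible} for $(\Ac,\Bc)$ if the Friedrichs angle between the direction spaces of any nonempty face of $\Ac$ and any nonempty face of $\Bc$ is at least $\theta$. The direction space of a face of $\{x\mid Mx\le c\}$ is the kernel of a set of rows of $M$. Thus, for fixed constraint matrices, a single $\theta$ is admissible for all right-hand sides. We use one result of Nishihara et al.~\cite[Cor.~5]{njj}: if $\theta$ is admissible and $\Ac'$ is a translate of $\Ac$ that meets $\Bc$, then
\begin{equation}\label{eq:eb}
\dist(b,\Ac'\cap\Bc)\le\dist(b,\Ac')/\sin\theta\qquad\text{for all }b\in\Bc.
\end{equation}

\paragraph{Decomposable submodular functions.}
Assume that $F_j(\varnothing)=0$. The base polytope $B(F)$ consists of all $y\in\R^n$ with $y(V)=F(V)$ and $y(S)\le F(S)$ for all $S\subseteq V$. It equals $\sum_jB(F_j)$, and its support function is the Lov\'asz extension $f$. Let $x^*$ minimize $f(x)+\half\|x\|^2$. Then $-x^*$ is the point of minimum norm in $B(F)$, and $\{i\mid x_i^*>0\}$ minimizes $F$. Write $\Sigma:(\R^n)^r\to\R^n$ for the sum of the $r$ blocks. The formulation of~\cite[Lemma~2]{jbs} is Problem~\eqref{eq:bap} with
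\begin{equation}\label{eq:product}
\Ac=\ker\Sigma,\qquad \Bc=\prod\nolimits_{j=1}^rB(F_j).
\end{equation}
Here $\dist(b,\Ac)^2=\|\Sigma b\|^2/r$, and $E=\{b\in\Bc\mid\Sigma b=-x^*\}$. The direction space of any face of $B(F_j)$ has the form $\{w\mid w(S)=0\text{ for all }S\in\mathcal P_j\}$ for a partition $\mathcal P_j$ of $V$~\cite[Cor.~8]{njj}. For $x\in\R^n$ and $y\in B(F)$, the smooth and discrete duality gaps are
\[
\nu_s(x,y)=f(x)+\half\|x\|^2+\half\|y\|^2,\qquad
\nu_d(x,y)=\min_{\mu\in\R}F(\{i\mid x_i>\mu\})-\sum\nolimits_i\min\{y_i,0\}.
\]
The second bounds the suboptimality of the best level set of $x$.

\section{A potential function for reflections}\label{sec:pot}

The Jacobians of a proximal map are symmetric. We measure the asymmetry of a general map relative to the size of its steps. Let $T:\R^N\to\R^N$ be firmly nonexpansive and $Q=I-T$. We say that $T$ has \emph{twist at most $\kappa$} if, at almost every point, the Jacobian $G$ of $Q$ satisfies
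\begin{equation}\label{eq:twist}
|\ip{h}{Gh'}-\ip{h'}{Gh}|\le2\kappa\,\|Gh\|\,\|Gh'\|\qquad\text{for all }h,h'.
\end{equation}
If $G$ is invertible, this says that the skew-symmetric part of $G^{-1}$ has norm at most $\kappa$. The next two lemmas are proved in Appendix~\ref{app:pot}.

\begin{lemma}\label{lem:twist}
If $\theta$ is admissible for $(\Ac,\Bc)$, then the DR map has twist at most $\cot\theta$. More generally, every firmly nonexpansive map with finitely many affine pieces has a finite twist, bounded in terms of the linear parts of the pieces alone.
\end{lemma}

The twist does not depend on where the pieces lie. It nevertheless yields inequalities between arbitrary points, however many pieces separate them.

\begin{lemma}\label{lem:pot}
Let $T$ have twist at most $\kappa$, let $z^*\in\R^N$ and $v=Qz^*$. There is a function $H:\R^N\to\R$ such that, for all $z,z'$,
\begin{align}
0\le H(z)&\le\ip{Tz-Tz^*}{Qz-v},\label{eq:H1}\\
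H(z)-H(z')&\le\ip{Tz-Tz'}{Qz-v}+\kappa\,\|Qz-v\|\min\big\{\|Qz'-v\|,\ \|Qz-Qz'\|\big\}.\label{eq:H2}
\end{align}
\end{lemma}

If $T$ is the proximal map of a convex function $\psi$ with minimizer $z^*$, then $H(z)=\psi(Tz)-\psi(z^*)$ satisfies these inequalities with $\kappa=0$. Lemma~\ref{lem:pot} is thus an approximate form of Rockafellar's construction of a potential for a cyclically monotone operator~\cite{rock}. We obtain it from the radial integral that appears in the classical proof of the Poincar\'e lemma.

\section{Convergence rates}\label{sec:rates}

For $\theta\in(0,\pi/4]$, let $k_0$ be the smallest integer with $\cos^{k_0}\theta\le\sin\theta$. Since $\cos^{2k}\theta\le\exp(-k\sin^2\theta)$, we have $1\le k_0\le\lceil\sin^{-2}\theta\,\log(\sin^{-2}\theta)\rceil$. Define
\begin{equation}\label{eq:beta}
\beta_k=\cot^2\theta\,(\cos^{-2k}\theta-1)\quad\text{for }k\le k_0,\qquad
\beta_k=\beta_{k_0}+(k-k_0)^2\quad\text{for }k>k_0.
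\end{equation}
For $k\le k_0$ this is the geometric sum $\sum_{j=0}^{k-1}\cos^{-2j}\theta$. Hence $\beta_k\ge k$ for all $k$.

\subsection{Firmly nonexpansive iterations}

We first state the rates in a form that uses nothing but the twist (see Appendix~\ref{app:conv}).

\begin{proposition}\label{prop:general}
Let $T$ have twist at most $\cot\theta$, with $\theta\in(0,\pi/4]$, and let $z^*$ be such that $v=Qz^*$ satisfies~\eqref{eq:gap}. Let $z_{k+1}=Tz_k$, $D=\|z_0-z^*\|$ and $e_k=\|Qz_k\|^2-\|v\|^2$. Then, for all $k\ge1$,
\[
e_k\le D^2/\beta_k\qquad\text{and}\qquad e_k\le C\rho_\theta(k)D^2,
\]
where $C$ is a universal constant.
\end{proposition}

Any fixed point may serve as $z^*$. By Lemma~\ref{lem:twist}, every piecewise affine firmly nonexpansive iteration with a fixed point therefore satisfies $\|z_{k+1}-z_k\|\le D/(k-k_0)$ for $k>k_0$, where $k_0$ depends only on the linear parts. This includes DR for a solvable linear program in standard form, with a $k_0$ that is independent of the costs and the right-hand side.

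\subsection{Douglas-Rachford splitting between polyhedra}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\Ac,\Bc$ be nonempty polyhedra, possibly disjoint, and let $\theta$ be admissible. Run~\eqref{eq:dr} from any $z_0$, and let $D=\dist(z_0,E)$.
\begin{enumerate}
\item[(a)] For all $k\ge1$, we have $e_k\le D^2/\beta_k$. In particular, for $k>k_0$,
\[
\|b_k-a_k\|^2-\dist(\Ac,\Bc)^2\le\frac{D^2}{(k-k_0)^2}.
\]
\item[(b)] For all $k\ge1$, we have $e_k\le C\rho_\theta(k)D^2$ with a universal constant $C$.
\item[(c)] For all $k$, we have $\dist(b_k,E)\le\sqrt{e_k}/\sin\theta$. The pairs $(a_k,b_k)$ and $(\Pi_\Ac b_k,b_k)$ converge to a solution $(b_\infty-v,b_\infty)$ of~\eqref{eq:bap}, and for $k>k_0$,
\[
\|b_k-b_\infty\|\le\sum_{i\ge k}\|b_{i+1}-b_i\|\le\frac{4D}{\sin\theta\,\sqrt{k-k_0}}.
\]
\end{enumerate}
\end{theorem}

The function $\rho_\theta$ describes three phases. Up to $k\approx\theta^{-2}$ it has the generic order $1/k$. It then decreases like $\theta^2\cos^{2k}\theta$, as it would for two subspaces. From $k=2k_0$ on, it has order $1/k^2$. Accuracy $\|b_k-a_k-v\|\le\varepsilon$ is reached after $k_0+\lceil D/\varepsilon\rceil$ iterations, whereas the generic analysis needs of order $D^2/\varepsilon^2$.

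The second phase can be prolonged indefinitely. Since $1-\cos^{2k_0}\theta\ge\cos^2\theta$, parts (a) and (c) give
\begin{equation}\label{eq:restart}
\dist(b_{k_0},E)\le(\cos\theta)^{k_0-2}\dist(z_0,E).
\end{equation}
If $\theta\le\pi/6$, then $k_0>2$. Replacing $z$ by $\Pi_\Bc z$ every $k_0$ iterations then gives global linear convergence at the rate $(\cos\theta)^{1-2/k_0}$ per iteration, which is essentially the rate for subspaces.

\subsection{Decomposable submodular functions}

To apply Theorem~\ref{thm:main} to~\eqref{eq:product}, we need an admissible angle. Its order $1/(n\sqrt r)$ is known from~\cite{njj,env}. The following form comes from the spectral approach of~\cite{njj}; the proofs for this subsection are in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:angle}
Let $n,r\ge2$. The angle $\theta_{n,r}$ with $\sin^2\theta_{n,r}=(1-\cos\frac\pi n)/r$ is admissible for~\eqref{eq:product}. For this angle, $k_0=O(n^2r\log(nr))$.
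\end{lemma}

As the dual point we take $y_k=\Sigma b_k\in B(F)$. As the primal point we take $\hat x_k=\Sigma z_{k+1}/k$, in the spirit of the normalized iterates of~\cite{adll}. Both are read off the current iteration.

\begin{corollary}\label{cor:sub}
Run~\eqref{eq:dr} on~\eqref{eq:product}, and let $\theta=\theta_{n,r}$ and $\Delta=\max\{D,\diam\Bc\}$. For $k\ge1$,
\[
\|y_k+x^*\|^2\le rD^2\min\{1/\beta_k,\ C\rho_\theta(k)\},
\]
and for $k>k_0$,
\[
\nu_s(\hat x_k,y_k)\le\frac{3r\Delta^2}{(k-k_0)^2},\qquad \nu_d(\hat x_k,y_k)\le\frac{\sqrt{3nr}\,\Delta}{k-k_0}.
\]
If $F$ is integer-valued and $k>k_0+\sqrt{3nr}\,\Delta$, then the best level set of $\hat x_k$ minimizes $F$, and $y_k$ certifies this.
\end{corollary}

\section{Worst-case examples}\label{sec:lower}

Two kinds of motion account for the two terms of $\rho_\theta$. The iterates may spiral between two lines, or they may drift at constant speed while $b_k$ rests at a vertex. Both are familiar~\cite{bbnpw,boley}, and they are the extremal examples for the proximal point method on monotone operators and on convex functions, respectively~\cite{gy20,gy23}. The next proposition, proved in Appendix~\ref{app:lower}, evaluates them. Together with Theorem~\ref{thm:main}, it shows that no combination of such motions, in any dimension, is worse by more than a constant factor.

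\begin{proposition}\label{prop:lower}
Let $k\ge1$, $\theta\in(0,\pi/4]$ and
\[
\lambda_\theta(k)=\max\big\{(k+1)^{-2},\ \sin^2\theta\cos^{2k}\theta,\ \rho_\theta(k)/21\big\}.
\]
There are intersecting polyhedra in dimension at most two, with admissible angle $\theta$, and a point $z_0\notin E$, such that $e_k\ge\dist(b_k,\Ac)^2\ge\lambda_\theta(k)D^2$. If $\theta=\theta_{n,r}$ with $n,r\ge2$, there are also cut functions $F_1,\dots,F_r$ on $n$ vertices and a point $z_0\notin E$ such that $\|y_k+x^*\|^2\ge r\lambda_\theta(k)D^2$.
\end{proposition}

\paragraph{Sharp constants.}
For fixed $\theta$ and $k>k_0$, the supremum of $e_k/D^2$ lies between $(k+1)^{-2}$ and $(k-k_0)^{-2}$, so it is asymptotic to $k^{-2}$. For $k\le k_0$, the ratio of $1/\beta_k$ to $\sin^2\theta\cos^{2k}\theta$ equals $1/(\cos^2\theta\,(1-\cos^{2k}\theta))$, which tends to one when $\theta\to0$ and $k\theta^2\to\infty$. The instances depend on $k$, so there is no conflict with the eventual linear convergence on a fixed instance. They do exclude any bound $\|y_k+x^*\|\le c\,\gamma^kD$ in which $c$ and $\gamma<1$ depend only on $n$ and $r$.

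\paragraph{Starting at the origin.}
The drift also occurs from the natural starting point $z_0=0$. Let $n=2$, $r=3$, and let $M$ be a positive integer. Let $F_1$ be the modular function $(9M,-9M)$, let $F_2$ be the cut function of an edge of weight $9M+1$, and let $F_3=0$. Then $\min F=0$ and $\Delta=O(M)$. Every block of every iterate is a multiple of $(1,-1)$, and we record only the multiplier. With bars denoting the mean of the three blocks, \eqref{eq:dr} becomes $z_{k+1}=b_k+(\bar z_k-2\bar b_k)(1,1,1)$. This gives
\[
b_0=(9M,0,0),\quad b_1=(9M,-6M,0),\quad z_2=(4M,-11M,-5M),\quad b_2=(9M,-9M-1,0).
\]
By induction, $z_{k+1}=b_2+(k/3-4M)(1,1,1)$ and $b_{k+1}=b_2$ for $2\le k\le12M$. Hence $\nu_d(x,y_k)\ge1$ for all $x$ and all $k\le12M+1$. The time until $y_k$ certifies optimality is therefore linear in $\Delta$, as in Corollary~\ref{cor:sub}.

\section{Conclusion}

We have determined the worst-case error of reflections between two polyhedra, as a function of the number of iterations and the angles between faces. The rate for subspaces carries over to polyhedra up to an additive term of order $D^2/k^2$, and this term is necessary. The unmodified method is thus much faster than its generic analysis indicates, although at high accuracy its worst case remains behind that of alternating projections unless it is restarted. We have not optimized the constant $C$, and we do not know whether the exponent $1/2$ in Theorem~\ref{thm:main}(c) is the best possible. It would also be interesting to identify nonpolyhedral problems of bounded twist.

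\appendix

\section{Derivation of the potential}\label{app:pot}

\subsection{Proof of Lemma~\ref{lem:twist}}
\begin{proof}
The projection of a point onto a polyhedron equals its projection onto the affine hull of the face whose relative interior contains that projection. Hence $Q$ agrees at every point with one of finitely many affine maps. Their linear parts are $G=\half(I-R_UR_W)$, where $U$ and $W$ are direction spaces of faces of $\Ac$ and $\Bc$. Two Lipschitz maps have the same Jacobian almost everywhere on the set where they agree, so it suffices to prove~\eqref{eq:twist} for these matrices.

Consider Jordan's decomposition for $U$ and $W$. On each line, the left side of~\eqref{eq:twist} vanishes. On a plane with angle $\phi\ge\theta$, the map $R_UR_W$ is a rotation by $\pm2\phi$. There, $\|Gh\|=\sin\phi\,\|h\|$ and $\|G-G^\top\|=\sin2\phi$, which gives~\eqref{eq:twist} with $\kappa=\cot\phi\le\cot\theta$. Summing over the planes and applying the Cauchy-Schwarz inequality proves the first claim.

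For the second claim, \eqref{eq:fne} implies that every Jacobian $G$ of $Q$ satisfies $\ip{h}{Gh}\ge\|Gh\|^2$. Thus $\ker G^\top\subseteq\ker G$, and the two kernels coincide because their dimensions are equal. Neither side of~\eqref{eq:twist} changes when we add an element of this kernel to $h$ or $h'$, so we may assume $h,h'\perp\ker G$. If $G\ne0$, then~\eqref{eq:twist} holds with $1/\kappa$ equal to the smallest nonzero singular value of $G$. Outside a null set, only finitely many $G$ occur.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pot}}
\begin{proof}
We would like to view $Tz$ as a function of $Qz$. Since $Q$ need not be injective, we regularize. For $\varepsilon\in(0,1)$, the map $Q_\varepsilon=Q+\varepsilon T=(1-\varepsilon)Q+\varepsilon I$ is Lipschitz and strongly monotone. It is therefore a bijection of $\R^N$ with a Lipschitz inverse. The vector field $X=T\circ Q_\varepsilon^{-1}$ is Lipschitz, and it is monotone by~\eqref{eq:fne}.

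\emph{The curl of $X$.} Let $z$ be a point where $Q$ has a Jacobian $G$ that satisfies~\eqref{eq:twist}. The matrix $G_\varepsilon=G+\varepsilon(I-G)$ is invertible, and $X$ has the Jacobian $J=(I-G)G_\varepsilon^{-1}$ at $Q_\varepsilon z$. For $g=G_\varepsilon h$ and $g'=G_\varepsilon h'$, the terms that are symmetric in $h,h'$ cancel, and
\[
\ip{Jg}{g'}-\ip{Jg'}{g}=\ip{h}{Gh'}-\ip{h'}{Gh}.
\]
Moreover $\|Gh\|\le\|G_\varepsilon h\|$, because $\ip{Gh}{(I-G)h}\ge0$. Hence $\|J-J^\top\|\le2\kappa$. Since $Q_\varepsilon$ maps null sets to null sets, this bound holds at almost every point of $\R^N$.

\emph{Circulation around triangles.} Let $\Gamma(p,p')=\int_0^1\ip{X(p+t(p'-p))}{p'-p}\,dt$. For any three points $o,p,p'$, we claim that
\begin{equation}\label{eq:circ}
|\Gamma(o,p')+\Gamma(p',p)+\Gamma(p,o)|\le\kappa\,\|p-o\|\min\{\|p'-o\|,\ \|p-p'\|\}.
\end{equation}
Suppose first that $X$ is smooth, and let $g,g'$ be the two edges leaving any one vertex of the triangle. By Green's theorem, the circulation is, up to sign, the integral of $\ip{Jg}{g'}-\ip{Jg'}{g}$ over a parameter triangle of area $\half$. It is thus at most $\kappa\|g\|\|g'\|$ in absolute value. The vertices $o$ and $p$ give the two bounds in~\eqref{eq:circ}. In general, convolve $X$ with smooth probability densities of shrinking support. This preserves the bound on $J-J^\top$, and the smoothed fields converge uniformly to $X$.

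\emph{The potential.} Put $o=Q_\varepsilon z^*$, $p=Q_\varepsilon z$, $p'=Q_\varepsilon z'$, and define
\[
H_\varepsilon(z)=\ip{X(p)}{p-o}-\Gamma(o,p).
\]
By monotonicity, the integrand that defines $\Gamma$ is nondecreasing in $t$. This gives
\[
0\le H_\varepsilon(z)\le\ip{X(p)-X(o)}{p-o}\qquad\text{and}\qquad\Gamma(p',p)\ge\ip{X(p')}{p-p'}.
\]
Let $\xi$ be the right side of~\eqref{eq:circ}. Then $\Gamma(o,p')-\Gamma(o,p)\le\xi-\Gamma(p',p)$, and so
\begin{align*}
H_\varepsilon(z)-H_\varepsilon(z')&\le\ip{X(p)}{p-o}-\ip{X(p')}{p'-o}-\ip{X(p')}{p-p'}+\xi\\
&=\ip{X(p)-X(p')}{p-o}+\xi .
\end{align*}
Here $X(p)=Tz$, $X(p')=Tz'$ and $X(o)=Tz^*$. As $\varepsilon\to0$, the points $p,p',o$ tend to $Qz,Qz',v$. Hence $H=\limsup_{\varepsilon\to0}H_\varepsilon$ is finite and satisfies~\eqref{eq:H1} and~\eqref{eq:H2}.
\end{proof}

\section{Proof of convergence}\label{app:conv}

\subsection{Basic inequalities}
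We work in the setting of Proposition~\ref{prop:general}. Set
\[
\kappa=\cot\theta,\qquad\tau=\kappa^2\ge1,\qquad q=\cos^2\theta=\frac{\tau}{1+\tau}\ge\frac12 .
\]
The definition of $k_0$ becomes
\begin{equation}\label{eq:k0}
q^{k_0}\le1-q<q^{k_0-1}.
\end{equation}
For $k\le k_0$ we have $\beta_k=\tau(q^{-k}-1)$, and in particular $\beta_{k_0}\ge\tau^2$. With $H$ from Lemma~\ref{lem:pot}, write
\[
d_k=Qz_k,\quad\delta_k=d_k-v,\quad\sigma_k=\ip{v}{\delta_k},\quad H_k=H(z_k),\quad p_k=z_{k+1}+(k+1)v-z^*.
\]
Then $\sigma_k\ge0$ by~\eqref{eq:gap}, and $e_k=\|\delta_k\|^2+2\sigma_k$. Applying~\eqref{eq:fne} to $z_k$ and $z_{k+1}$ gives $\ip{d_{k+1}}{d_k-d_{k+1}}\ge0$, that is,
\begin{equation}\label{eq:diss}
e_k-e_{k+1}\ge\|d_k-d_{k+1}\|^2.
\end{equation}
Next, $\|p_{-1}\|=D$, $p_{k-1}=p_k+\delta_k$ and $p_k=Tz_k-Tz^*+kv$. Expanding $\|p_k+\delta_k\|^2$ and using~\eqref{eq:H1}, we obtain for $k\ge0$
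\begin{equation}\label{eq:fejer}
\|p_{k-1}\|^2-\|p_k\|^2\ge\|\delta_k\|^2+2H_k+2k\sigma_k.
\end{equation}
Finally, $Tz_{k+1}-Tz_k=-d_{k+1}$, so that~\eqref{eq:H2} yields
\begin{equation}\label{eq:step}
H_{k+1}-H_k\le-\|\delta_{k+1}\|^2-\sigma_{k+1}+\kappa\|\delta_{k+1}\|\,\|d_k-d_{k+1}\|.
\end{equation}

\subsection{Proof of the first bound in Proposition~\ref{prop:general}}
\begin{proof}
As is customary for the proximal point method, we combine the distance, the function value and the residual into one Lyapunov function. The weights are chosen so that~\eqref{eq:diss} absorbs the last term of~\eqref{eq:step}. Let
\[
\alpha_k=q^{-k}-1\quad\text{for }k<k_0,\qquad\alpha_k=\tau+k-k_0\quad\text{for }k\ge k_0,
\]
and let $\eta_k=1+2\alpha_k-(\beta_{k+1}-\beta_k)$. We claim that for all $k\ge0$,
\begin{equation}\label{eq:weights}
\alpha_{k+1}\le\alpha_k+1,\qquad\eta_k\ge0,\qquad\tau\alpha_k^2\le\eta_k\beta_k.
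\end{equation}
If $k+1<k_0$, then $\alpha_{k+1}-\alpha_k=(1-q)q^{-k-1}<1$ by~\eqref{eq:k0}. If $k+1=k_0$, then $\alpha_k+1=q^{-k}\ge q/(1-q)=\tau=\alpha_{k+1}$. The later increments equal one. For $k<k_0$, we have $\beta_{k+1}-\beta_k=q^{-k}$, so $\eta_k=\alpha_k$, while $\beta_k=\tau\alpha_k$. For $k=k_0+j$ with $j\ge0$, we have $\eta_k=2\tau$ and $\beta_k\ge\tau^2+j^2\ge\alpha_k^2/2$. This proves~\eqref{eq:weights}. Since $\alpha_0=0$, it also follows that $\alpha_k\le k$.

Define $\Phi_k=\|p_k\|^2+2\alpha_kH_k+\beta_ke_k$, and abbreviate $s=\|\delta_{k+1}\|$ and $t=\|d_k-d_{k+1}\|$. Inequalities~\eqref{eq:fejer}, \eqref{eq:step} and~\eqref{eq:diss} give, in this order,
\begin{align*}
\|p_{k+1}\|^2-\|p_k\|^2&\le-s^2-2H_{k+1}-2(k+1)\sigma_{k+1},\\
2\alpha_{k+1}H_{k+1}-2\alpha_kH_k&\le2H_{k+1}+2\alpha_k(-s^2-\sigma_{k+1}+\kappa st),\\
\beta_{k+1}e_{k+1}-\beta_ke_k&\le(1+2\alpha_k-\eta_k)(s^2+2\sigma_{k+1})-\beta_kt^2.
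\end{align*}
Their sum is
\[
\Phi_{k+1}-\Phi_k\le-(\eta_ks^2-2\kappa\alpha_kst+\beta_kt^2)-2(k-\alpha_k+\eta_k)\sigma_{k+1}.
\]
Both expressions in parentheses are nonnegative, by~\eqref{eq:weights} and $\alpha_k\le k$. Since $\Phi_0=\|p_0\|^2\le D^2$, we conclude that
\begin{equation}\label{eq:lyap}
\|p_k\|^2+2\alpha_kH_k+\beta_ke_k\le D^2\qquad\text{for all }k\ge0.
\end{equation}
All three terms are nonnegative, so $e_k\le D^2/\beta_k$.
\end{proof}

\subsection{Proof of the second bound in Proposition~\ref{prop:general}}
\begin{proof}
The first bound implies the second when $k\le k_0$ or $k\ge2k_0$. It also does so when $\tau<16$ and $k<2k_0$, since $k$ is then bounded by a universal constant. Assume from now on that $\tau\ge16$ and $k_0<k<2k_0$. In this range we apply~\eqref{eq:H2} to iterates that are far apart.

Let $i_0=\lfloor3k_0/4\rfloor$, $\ell=k_0-i_0\ge k/8$ and $\omega=\kappa e_{i_0}$. By~\eqref{eq:k0}, $q^{-i_0}\ge q\,q^{-3k_0/4}\ge\half\tau^{3/4}\ge4$. Hence $\beta_{i_0}\ge\tau^{7/4}/4$, and
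\begin{equation}\label{eq:omega}
\omega/\tau\le4\tau^{-9/4}D^2.
\end{equation}
Let $i,j\ge i_0$. Since $e_i$ is nonincreasing, $\kappa\|\delta_i\|\|\delta_j\|\le\omega$. Moreover, $Tz_i-Tz_j=p_i-p_j+(j-i)v$, and $2\ip{p_i-p_j}{\delta_i}\le\|p_{i-1}-p_j\|^2-\|p_i-p_j\|^2$. Thus~\eqref{eq:H2} gives
\begin{equation}\label{eq:far}
2(H_i-H_j)\le\|p_{i-1}-p_j\|^2-\|p_i-p_j\|^2+2(j-i)\sigma_i+2\omega.
\end{equation}

\emph{Step 1: the displacement over $m$ iterations is small.} Fix $m\ge1$ and let
\[
K_j=\|z_{j+1}-z_{j+m+1}\|^2-m^2\|v\|^2=\|p_j-p_{j+m}\|^2+2m\sum_{l=1}^m\sigma_{j+l}.
\]
Since $T$ is nonexpansive, $K_j$ is nonincreasing in $j$. For $j\ge i_0$, we sum~\eqref{eq:far} over $i=j+1,\dots,j+m$ and drop the terms $2(j-i)\sigma_i\le0$. This shows that
\[
K_j-2m\omega\le2\sum_{l=1}^m(H_j-H_{j+l})+2m\sum_{l=1}^m\sigma_{j+l}.
\]
Multiply by $j-i_0$ and sum over $i_0\le j\le k_0$. For fixed $l$, each $H_i\ge0$ has coefficient at most $l\le m$ in $\sum_j(j-i_0)(H_j-H_{j+l})$. Also, $\sum_j(j-i_0)\sigma_{j+l}\le\sum_ii\sigma_i$. Summing~\eqref{eq:fejer} over all indices, we therefore find
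\[
\frac{\ell(\ell+1)}2\,(K_{k_0}-2m\omega)\le m^2\sum_{i\ge0}(2H_i+2i\sigma_i)\le m^2D^2.
\]
Hence $K_j\le2m^2D^2/\ell^2+2m\omega$ for all $j\ge k_0$.

\emph{Step 2: the potential decreases slowly.} Let $P=k-k_0$ and $1\le m\le P$. Summing~\eqref{eq:far} with $j=k$ over $i=k-m+1,\dots,k$, and using $k-i\le m$, we get
\begin{equation}\label{eq:Y}
Y_m:=2\sum_{l=0}^{m-1}(H_{k-l}-H_k)\le K_{k-m}+2m\omega\le\frac{2m^2D^2}{\ell^2}+4m\omega.
\end{equation}

\emph{Step 3: the remainder contracts.} Let $U_i=2H_i+\tau e_i$. Inserting $2\kappa st\le s^2+\tau t^2$ and~\eqref{eq:diss} into~\eqref{eq:step} gives $U_i+e_i\le U_{i-1}$. Since $e_i=(U_i-2H_i)/\tau$, this reads $U_i\le qU_{i-1}+2(1-q)H_i$. We iterate from $k_0$ to $k$ and use $H_k\ge0$:
\[
\tau e_k=U_k-2H_k\le q^PU_{k_0}+2(1-q)\sum_{l=0}^{P-1}q^l(H_{k-l}-H_k).
\]
Because $q^l=(1-q)\sum_{m>l}q^{m-1}$, the last term equals $(1-q)^2\sum_{m\ge1}q^{m-1}Y_{\min\{m,P\}}$. The right side of~\eqref{eq:Y} increases with $m$, so it bounds $Y_{\min\{m,P\}}$ for every $m$. We have $\sum_mmq^{m-1}=(1-q)^{-2}$, $\sum_mm^2q^{m-1}\le2(1-q)^{-3}$ and $\tau(1-q)=q\ge\half$. It follows that
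\[
e_k\le\frac{q^PU_{k_0}}\tau+\frac{8D^2}{\ell^2}+\frac{4\omega}\tau.
\]
By~\eqref{eq:lyap}, $\tau U_{k_0}\le D^2$, and by~\eqref{eq:k0}, $q^{-k_0}\le4\tau$. The first term is therefore at most $4q^kD^2/\tau\le4D^2/(\tau(q^{-k}-1))$. The second is at most $512D^2/k^2$. The third is $O(D^2/k^2)$ by~\eqref{eq:omega}, because $k<2k_0=O(\tau\log\tau)$. Their sum is $O(\rho_\theta(k)D^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem:twist} and Proposition~\ref{prop:general} with $z^*=\Pi_Ez_0$. The first claim of (c) follows from~\eqref{eq:eb} with $\Ac'=\Ac+v$, together with~\eqref{eq:both}.

For the remaining claims, let $u_k=z_k-b_k$ and $w_k=2b_k-z_k-a_k$. These vectors are normal to $\Bc$ at $b_k$ and to $\Ac$ at $a_k$, respectively. They satisfy $d_k=b_k-a_k=u_k+w_k$ and $z_{k+1}=b_k-w_k$. Fix $k$, write $\dot b=b_k-b_{k+1}$, and define $\dot a,\dot u,\dot w,\dot d$ in the same way. Since $d_k=z_k-z_{k+1}=\dot b+\dot u$, we have
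\[
\dot b=u_{k+1}+w_k,\qquad\dot d=\dot b-\dot a=\dot u+\dot w,\qquad d_{k+1}=\dot a+\dot u.
\]
Normality gives $\ip{\dot b}{\dot u}\ge0$ and $\ip{\dot a}{w_k}\ge0\ge\ip{\dot a}{w_{k+1}}$. Hence
\begin{equation}\label{eq:diss2}
e_k-e_{k+1}=\|\dot d\|^2+2\ip{\dot a}{\dot w}+2\ip{\dot b}{\dot u}\ge\|\dot d\|^2+2\ip{\dot a}{w_k}.
\end{equation}
The translate $\Ac+d_{k+1}$ contains $b_{k+1}$, and it is within distance $\|\dot d\|$ of $b_k$. By~\eqref{eq:eb}, there is a point $c\in\Bc\cap(\Ac+d_{k+1})$ with $\|b_k-c\|\le\|\dot d\|/\sin\theta$. By normality again,
\[
\ip{\dot b}{c-b_{k+1}}=\ip{u_{k+1}}{c-b_{k+1}}+\ip{w_k}{(c-d_{k+1})-a_{k+1}}\le\ip{w_k}{\dot a}.
\]
Adding $\ip{\dot b}{b_k-c}\le\half\|\dot b\|^2+\half\|\dot d\|^2/\sin^2\theta$ and using~\eqref{eq:diss2}, we obtain
\[
\|b_k-b_{k+1}\|^2\le\frac{\|\dot d\|^2}{\sin^2\theta}+2\ip{w_k}{\dot a}\le\frac{e_k-e_{k+1}}{\sin^2\theta}.
\]
For every $m\ge1$, the Cauchy-Schwarz inequality and part (a) now give
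\[
\sum_{i=k_0+m}^{k_0+2m-1}\|b_i-b_{i+1}\|\le\frac{\sqrt{m\,e_{k_0+m}}}{\sin\theta}\le\frac{D}{\sin\theta\,\sqrt m}.
\]
We sum over $m=2^j(k-k_0)$, $j\ge0$, and note that $\sum_j2^{-j/2}<4$. This proves the bound on the length. Thus $b_k$ converges, its limit lies in $E$, and~\eqref{eq:both} identifies the limits of $a_k$ and $\Pi_\Ac b_k$.
\end{proof}

\section{Bounds for submodular functions}\label{app:sub}

\subsection{Proof of Lemma~\ref{lem:angle}}
\begin{proof}
The only nonempty face of $\Ac$ is $\Ac$ itself. A face of $\Bc$ has a direction space $W=\prod_jW_j$, where $W_j$ is given by a partition $\mathcal P_j$. Identify $\R^n$ with $\Ac^\perp$ by the isometry $x\mapsto(x,\dots,x)/\sqrt r$. The restriction of $\Pi_{\Ac^\perp}\Pi_W$ to $\Ac^\perp$ then becomes $L/r$, where $L=\sum_j\Pi_{W_j}$. By Jordan's decomposition for $\Ac$ and $W$, the eigenvalues of $L/r$ in $(0,1)$ are exactly the numbers $\sin^2\phi$, where $\phi$ runs over the angles of the planes. It suffices to show that every nonzero eigenvalue of $L$ is at least $1-\cos(\pi/n)$.

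With $\bar x_S$ denoting the mean of $x$ on $S$,
\[
x^\top Lx=\sum_j\sum_{S\in\mathcal P_j}\sum_{i\in S}(x_i-\bar x_S)^2\ge\frac12\sum_j\sum_{S\in\mathcal P_j}\Big(\max_{i\in S}x_i-\min_{i\in S}x_i\Big)^2.
\]
The matrix $L$ is block diagonal over the connected components of the hypergraph formed by all parts of all $\mathcal P_j$. A nonzero eigenvalue therefore has an eigenvector $x$ that is supported on one component and sums to zero. Let $x_1\le\dots\le x_m$ be its entries on this component. By connectivity, for each $i<m$ some part meets both $\{1,\dots,i\}$ and $\{i+1,\dots,m\}$. The squared range of a part is at least the sum of the squared gaps that it spans. Hence
\[
x^\top Lx\ge\frac12\sum_{i<m}(x_{i+1}-x_i)^2\ge\Big(1-\cos\frac\pi m\Big)\|x\|^2\ge\Big(1-\cos\frac\pi n\Big)\|x\|^2,
\]
since the Laplacian of a path on $m$ vertices has second eigenvalue $2-2\cos(\pi/m)$. The bound on $k_0$ follows from $1-\cos(\pi/n)\ge4/n^2$.
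\end{proof}

\subsection{Proof of Corollary~\ref{cor:sub}}
\begin{proof}
Since $-x^*$ has minimum norm in $B(F)$, we have $\|y_k+x^*\|^2\le\|y_k\|^2-\|x^*\|^2\le re_k$ by~\eqref{eq:both}. Theorem~\ref{thm:main} gives the first claim.

Let $k>k_0$, and write
\[
\nu_s(\hat x_k,y_k)=\big(f(\hat x_k)-y_k^\top\hat x_k\big)+\half\|\hat x_k+y_k\|^2 .
\]
The vector $u_k=z_k-b_k$ is normal to $\Bc$ at $b_k$. From $z_{k+1}=a_k+u_k$ we get $\Pi_{\Ac^\perp}u_k=\frac kr(\hat x_k,\dots,\hat x_k)$. From $a_k=\Pi_\Ac(b_k-u_k)$ and $v\perp\Ac$ we get $\Pi_\Ac u_k=\Pi_\Ac\delta_k$, which has norm at most $\sqrt{e_k}$. Therefore
\[
f(\hat x_k)-y_k^\top\hat x_k=\frac rk\max_{b\in\Bc}\ip{b-b_k}{u_k-\Pi_\Ac u_k}\le\frac rk\,\Delta\sqrt{e_k}\le\frac{r\Delta^2}{(k-k_0)^2}.
\]
Next, $\Sigma v=\Sigma z^*=-x^*$ for $z^*=\Pi_Ez_0$, so that $\Sigma p_k=k(\hat x_k-x^*)$. By~\eqref{eq:lyap}, $\|\hat x_k-x^*\|\le\sqrt rD/k$. Hence $\|\hat x_k+y_k\|\le2\sqrt r\Delta/(k-k_0)$, which proves the bound on $\nu_s$.

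It remains to show that $\nu_d^2\le n\nu_s$. This is a standard rounding bound (cf.~\cite[Prop.~10.5]{bach}), and we recall the argument. For $x\in\R^n$ and $y\in B(F)$, let $S_\mu=\{i\mid x_i>\mu\}$ and
\[
g(\mu)=F(S_\mu)-y(S_\mu)+\sum_{i\in S_\mu}(y_i+\mu)_++\sum_{i\notin S_\mu}(-y_i-\mu)_+\ \ge0.
\]
The difference $F(S_\mu)-y(S_\mu)$ integrates over $\R$ to $f(x)-y^\top x$, and the terms with index $i$ integrate to $\half(x_i+y_i)^2$. Thus $\int g=\nu_s$. Replacing $\mu$ by $0$ inside the positive parts shows that $g(\mu)\ge\nu_d-n|\mu|$. Hence $\int g\ge\nu_d^2/n$. Finally, if $F$ is integer-valued, then $\nu_d<1$ implies optimality.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
In all instances below, $v=0$ and $0\in E$, so $D\le\|z_0\|$. The error at step $k$ is positive, so $z_0\notin E$.

\emph{Drift.} Let $\Ac=\{0\}$, $\Bc=[-1,1]$ and $z_0=k+1$. Every $\theta$ is admissible. We have $z_i=k+1-i$ and $b_i=1$ for $i\le k$, so $\dist(b_k,\Ac)^2\ge D^2/(k+1)^2$.

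\emph{Spiral.} Let $\Ac$ and $\Bc$ be lines through the origin of the plane at an angle $\phi\in[\theta,\pi/2)$, and let $t=\sin^2\phi$. Then $T$ is $\cos\phi$ times a rotation. Choose a unit vector $z_0$ with $z_k\in\Bc$. Then $\dist(b_k,\Ac)^2=t(1-t)^k\ge t(1-t)^kD^2$. The choice $\phi=\theta$ gives the second entry of $\lambda_\theta(k)$.

\emph{Comparison with $\rho_\theta$.} Let $q=\cos^2\theta$. The second term of $\rho_\theta(k)$ is
\[
\gamma=\frac{(1-q)q^{k-1}}{1-q^k}=\Big(\sum\nolimits_{j=0}^{k-1}q^{-j}\Big)^{-1}\le\frac1k.
\]
If $\sin^2\theta\ge1/(k+1)$, then $q^k\le\half\le q$, and $\gamma\le4t(1-t)^k$ for $t=\sin^2\theta$. Otherwise, take any $t\ge\sin^2\theta$ with
\begin{equation}\label{eq:t}
\frac1{3(k+1)}\le t\le\frac1{k+1}.
\end{equation}
Then $t(1-t)^k\ge1/(6\mathrm{e}k)\ge\gamma/17$. Since also $k^{-2}\le4(k+1)^{-2}$, the worse of the drift and the spiral has error at least $\rho_\theta(k)D^2/21$.

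\emph{Cut functions.} We now realize both motions in~\eqref{eq:product}. For cut functions, $x^*=0$ and $\|y_k\|^2=r\dist(b_k,\Ac)^2$. For the drift, let every $F_j$ be the cut function of the unit edge $\{1,2\}$. Let $g=(1,-1,0,\dots,0)$ and $z_0=(k+1)(g,\dots,g)$. Then $a_i=0$ and $b_i=(g,\dots,g)$ for $i\le k$, as in the one-dimensional example.

For the spiral, let each $F_j$ be the cut function of a possibly empty matching with unit weights. Then $\Bc$ contains the unit ball of its linear span $W$, and $\Pi_\Bc=\Pi_W$ on the unit ball. The iterates remain in this ball if $\|z_0\|=1$. The matrix $L$ from the proof of Lemma~\ref{lem:angle} is half the Laplacian of the multigraph formed by the matchings. Each eigenvalue $t\in(0,1)$ of $L/r$ gives an invariant plane that carries the spiral with parameter $t$.

A path on $m$ vertices, split into two matchings, gives $t=(1-\cos(\pi/m))/r$ for $2\le m\le n$. One edge, placed in $m$ of the functions, gives $t=m/r$ for $1\le m<r$. In increasing order, these values start at $\sin^2\theta_{n,r}$ and end at $(r-1)/r\ge\half$. Consecutive ratios are at most $9/4$, because $(1-\cos x)/x^2$ decreases on $(0,\pi/2]$. So if $\sin^2\theta_{n,r}<1/(k+1)$, one of them satisfies~\eqref{eq:t}, and the comparison above applies unchanged.
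\end{proof}

\section{Recipe: Reflections with a certificate}
To minimize $F=\sum_jF_j$, start from any $z_0\in(\R^n)^r$ and iterate, for $j=1,\dots,r$,
\[
b_{k,j}=\Pi_{B(F_j)}(z_{k,j}),\qquad z_{k+1,j}=b_{k,j}+\tfrac1r\,\Sigma(z_k-2b_k).
\]
At any step $k\ge1$, form $y_k=\Sigma b_k$, sort the entries of $\Sigma z_{k+1}$, and evaluate $F$ on the resulting level sets. Stop when the best value exceeds $\sum_i\min\{(y_k)_i,0\}$ by at most $\varepsilon$. By Corollary~\ref{cor:sub}, this happens within $O(n^2r\log(nr))+\sqrt{3nr}\,\Delta/\varepsilon$ iterations. The procedure needs to know neither $\theta$ nor $\Delta$. For high accuracy, restart from $b_{k_0}$ every $k_0$ iterations, as in~\eqref{eq:restart}.

\end{document}
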